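# Tight Tree Packings for Node Weighted Steiner Problems in Terms of Degree, Genus and Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Moss and Rabani showed that node weights $d$ satisfying the rooted node cut conditions can be covered by a convex combination of connected sets containing the root, so that each node $v$ is used to an extent between $d(v)$ and $O(\log n)\,d(v)$. We replace $O(\log n)$ by a factor $\beta$ that depends on the structure of the graph and not on its size $n$. We obtain $\beta=(1+o(1))\ln\Delta$ for graphs of maximum degree $\Delta$, and more generally for graphs with no induced $K_{1,\Delta+1}$. We obtain $\beta=(1+o(1))\ln g$ for graphs of Euler genus $g$, and $\beta=O(h)$ for graphs with no subdivision of $K_h$. The first two bounds are optimal including the leading constant, and the third is optimal up to a constant factor. All three follow from one theorem, which determines the best factor, up to an absolute constant, for every class of graphs closed under taking subgraphs.

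The packings are found in deterministic polynomial time. We also obtain a Lagrangian multiplier preserving $\beta$-approximation for the node weighted prize collecting problem, and $O(\beta)$-approximations for the quota problem and the unrooted budget problem. For the rooted budget problem we obtain an $O(\beta/\eta)$-approximation that may exceed the budget by a factor of $1+\eta$, for any $\eta\in(0,1]$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with non-negative rational node costs $c$ and profits $\pi$, and with a root $r$. A *rooted set* is a connected set of nodes that contains $r$. The *prize collecting* problem asks for a rooted set $T$ minimizing $c(T)+\pi(V\setminus T)$. The *quota* problem asks for a cheapest rooted set of profit at least $Q$. The *budget* problem asks for a most profitable rooted set of cost at most $B$. In the unrooted versions, any connected set is allowed.

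The three problems share a linear relaxation. Write $\delta(S)$ for the set of nodes outside $S$ that have a neighbor in $S$. A rational vector $d\in[0,1]^V$ is *feasible* if $d(r)=1$ and

$$d(v)\le d(\delta(S))\qquad\text{for all } S\subseteq V\setminus\{r\},\ v\in S. \tag{1}$$

A *$\beta$-packing* for $d$ assigns weights $\lambda_T\ge 0$ of total $1$ to rooted sets, so that

$$d(v)\le\sum_{T\ni v}\lambda_T\le\beta\, d(v)\qquad\text{for all } v\in V.$$

The main theorem of Moss and Rabani (2001) states that every feasible $d$ has an $O(\log n)$-packing, computable in polynomial time. Their theorem also has a weaker form, with usage between $d(v)/\beta$ and $d(v)$, which results from dividing the weights by $\beta$. Their guarantees for the quota and budget problems are derived from this theorem.

Set cover shows that $\log n$ cannot be improved as a function of $n$. For set cover, however, the sharp bound is logarithmic in the size of the largest set, regardless of the size of the instance (Chvátal 1979). We prove the corresponding strengthening of the packing theorem.

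A *configuration* consists of a set $A\subseteq V$ and a family $\mathcal C$ of connected subsets of $V\setminus A$ that are pairwise disjoint and pairwise non-adjacent. A *contact* is a pair $(v,C)$ with $C\in\mathcal C$ and $v\in A\cap\delta(C)$. For non-negative integers $a,b$, we call $G$ *$(a,b)$-bounded* if every configuration has at most $a|\mathcal C|+b|A|$ contacts. This property is inherited by induced subgraphs.

**Theorem 1.** For all integers $a\ge0$ and $b\ge3$ there is a number

$$\beta=\ln b+O\!\left(a+\sqrt{(a+\ln\ln b)\ln b}\right)=O(a+\log b)$$

such that every feasible vector on an $(a,b)$-bounded graph has a $\beta$-packing. The packing is computed by a deterministic polynomial time algorithm that need not be given $a$ or $b$.

Every graph is $(0,n)$-bounded, so Theorem 1 contains the theorem of Moss and Rabani. It gives much smaller factors on many graphs.

**Corollary 2.** A $\beta$-packing can be computed in polynomial time with

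1. $\beta=\ln\Delta+O(\sqrt{\ln\Delta\ln\ln\Delta})$, if $G$ has no induced $K_{1,\Delta+1}$, where $\Delta\ge3$ (in particular, if its maximum degree is at most $\Delta$);
2. $\beta=\ln g+O(\sqrt{\ln g\ln\ln g})$, if $G$ has Euler genus at most $g$, where $g\ge3$;
3. $\beta=O(h)$, if $G$ contains no subdivision of $K_h$ (in particular, if it has no $K_h$ minor).

These bounds are tight. Moreover, counting contacts gives the right answer on every class closed under subgraphs. Let $\alpha(G)$ be the infimum of the numbers $\beta$ such that every feasible vector on $G$, for every root, has a $\beta$-packing. Let $\sigma(G)$ be the least positive integer $k$ for which $G$ is $(k,2^k)$-bounded. Theorem 1 gives $\alpha(G)=O(\sigma(G))$.

**Theorem 3.**

1. There are graphs of maximum degree at most $\Delta$ with $\alpha\ge\ln\Delta-O(\ln\ln\Delta)$, graphs of Euler genus at most $g$ with $\alpha\ge\ln g-O(\ln\ln g)$, and graphs with no $K_h$ minor with $\alpha=\Omega(h)$.
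2. Every graph $G$ has a subgraph $G'$ with $\alpha(G')=\Omega(\sigma(G))$. Hence, on any class closed under subgraphs, $\sup\alpha$ and $\sup\sigma$ agree up to an absolute constant factor.

For the three optimization problems we get the following.

**Theorem 4.** On $(a,b)$-bounded graphs, with $\beta$ as in Theorem 1, there are deterministic polynomial time algorithms that find

1. for the prize collecting problem, a rooted set $T$ with $c(T)+\beta\pi(V\setminus T)\le\beta\,\mathrm{OPT}$;
2. for the quota problem, a $(5\beta+1)$-approximation;
3. for the rooted budget problem and any $\eta\in(0,1]$, a rooted set of cost at most $(1+\eta)B$ and profit at least $\mathrm{OPT}/(1+2\beta/\eta)$;
4. for the unrooted budget problem, an $(8\beta+2)$-approximation that respects the budget.

At maximum degree $\Delta$, the first two problems are NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ (see Section 4). We make no optimality claim for the budget problem.

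The study of node weighted Steiner trees through approximation goes back to Klein and Ravi (1995), whose guarantee is logarithmic in the number of terminals. Guha, Moss, Naor, and Schieber (1999) related that guarantee to the linear relaxation and introduced the budget problem. Moss and Rabani derived their packing theorem from an inequality of the type in part 1 of Theorem 4, known as a *Lagrangian multiplier preserving* guarantee. Könemann, Sadeghian, and Sanità (2013) found an error in the algorithm behind that inequality, and restored the $O(\log n)$ bound with a different algorithm. Our proofs use neither algorithm. For the budget problem, Bateni, Hajiaghayi, and Liaghat (2013) obtained $O(\log n)$ in the unrooted case, and $O(\eta^{-2}\log n)$ with budget $(1+\eta)B$ in the rooted case.

Better guarantees are known on restricted graphs. Demaine, Hajiaghayi, and Klein (2009) gave constant factors for Steiner problems on proper minor-closed classes. Chekuri, Ene, and Vakilian (2012) extended this to higher connectivity, and Ene, Korula, and Vakilian (2013) used it to pack connected dominating sets. These analyses rest on the edge density of the minors of $G$, which can be of order $\sqrt g$ at genus $g$ and $h\sqrt{\log h}$ in the absence of a $K_h$ minor. For planar graphs, Byrka, Lewandowski, and Moldenhauer (2016) gave a multiplier preserving 3-approximation, a constant that we do not improve.

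Moving node costs onto edges loses a factor linear in $\Delta$. Zou, Li, Kim, and Wu (2008) used such a reduction for unit disk graphs. The closest result with a logarithmic dependence that we know is due to Cohen and Nutov (2014). They obtain $1+\ln(\Delta-1)+\epsilon$ for minimizing the number of Steiner points in a normed space, where $\Delta$ bounds the induced stars of the unit ball graph. That problem has unit costs and no profits. We know of no earlier bound sublinear in $\Delta$, and independent of $n$, for the packing theorem or the three problems above.

Our algorithm works through the cost scales in increasing order. As in Goemans and Williamson (1995), profit pays for the growth of regions around profitable nodes. When the boundary of a region consists mostly of expensive nodes, the region waits for one of them to be chosen by randomized rounding. If none is chosen by a deadline, it pays a fee and moves on. This resembles rounding with alteration for set cover (Srinivasan 2001), and we derandomize it by conditional expectations. The main task is to bound the total loss independently of the number of scales and of the number of distinct values of $d$. The passage from the prize collecting inequality to packings follows Carr and Vempala (2000) and Moss and Rabani.

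Section 2 treats the prize collecting problem. Section 3 proves Theorem 1, Corollary 2 and Theorem 3. Sections 4 and 5 treat the quota and budget problems.

## 2 The Prize Collecting Problem

Let $G$ be $(a,b)$-bounded, with $b\ge 3$. Fix an integer $s\ge3$, and put

$$\epsilon=2^{-s},\qquad \rho_1=\frac{\lceil\ln b\rceil}{1-5\epsilon},\qquad \rho_2=\frac{a+s+3}{\epsilon},\qquad \beta=(1+28\epsilon)\rho_1+29\rho_2+\frac{84}{\epsilon}. \tag{2}$$

Then $\beta=\ln b+O(\epsilon\ln b+(a+s)/\epsilon)$. Choosing $\epsilon$ within a factor of two of $\min\{1/8,\sqrt{(a+\ln\ln b)/\ln b}\}$ gives the value stated in Theorem 1. We write $c\cdot d$ for $\sum_v c(v)d(v)$.

**Theorem 5.** Given $c,\pi\ge0$ and a feasible $d$, one can find in deterministic polynomial time a rooted set $T$ with

$$\beta\pi(T)-c(T)\ \ge\ \beta(\pi\cdot d-c\cdot d). \tag{3}$$

### 2.1 The Algorithm

We first simplify the instance. Delete the nodes outside the component of $r$; by (1), $d$ vanishes on them. Subtract $\min\{c(v),\pi(v)\}$ from both $c(v)$ and $\pi(v)$, and set $c(r)=\pi(r)=0$. Since $\beta\ge1$, inequality (3) for the new instance implies (3) for the old one. Finally, scale $c$ and $\pi$ by a common factor so that every positive cost exceeds $2^s$.

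The algorithm has phases $0,\dots,J$, where $J$ is the least non-negative integer with $2^J\ge c(V)$. Phase $j$ uses a cost function $c_j$, with $c_0=c$. Let $\mathrm{dist}_j(u,v)$ be the least $c_j$-cost of a path from $u$ to $v$, including its ends. The *fee* of phase $j$ is $F_j=14\cdot2^j$.

**Trials.** A node $v$ of positive cost has *level* $\ell(v)=\lceil\log_2c(v)\rceil$, so $s<\ell(v)\le J$. It has two *trials*, which are opportunities to buy it. The *early* trial is held in phase $\ell(v)-s$ and has rate $\rho_1$. The *late* trial is held in phase $\ell(v)$ and has rate $\rho_2$. For a trial $t$ of $v$ with rate $\rho$, and for $D>0$, define

$$q_t(D)=\min\{1,\rho\,d(v)/D\}.$$

**Tokens and groups.** A *token* belongs to one phase. It has a positive *amount* and a *site*, which is a node $p$ with $c(p)=0$ and $d(p)>0$. Phase 0 has one token of amount $\beta\pi(v)$ at each node $v$ with $\pi(v)d(v)>0$.

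The tokens of each phase are partitioned into *groups*. A group $\Gamma$ has a *center* $p_\Gamma$ and an amount $w_\Gamma\ge 0$. Each phase has one *root group*, possibly empty, with center $r$. The other groups are *ordinary*. An ordinary group $\Gamma$ of phase $j$ has a *ball* and a *region*,

$$B_\Gamma=\{u:\mathrm{dist}_j(p_\Gamma,u)\le2^j\},\qquad N_\Gamma=B_\Gamma\cup\{v\in\delta(B_\Gamma):c(v)\le2^j\}.$$

For $j<m\le J$, let

$$P_\Gamma(m)=\prod_t\bigl(1-q_t(d(p_\Gamma))\bigr),$$

where $t$ ranges over the trials of nodes in $\delta(B_\Gamma)$ that are held in phases $j+1,\dots,m$. The *deadline* $m_\Gamma$ is a value of $m$ minimizing $F_mP_\Gamma(m)$.

An ordinary group *waits* until it is promoted. To *promote* a collection of groups at a given price and site, we end their waiting, add up their amounts, and subtract the price. If the result is positive, it becomes a token of the current phase at that site. Otherwise no token is created.

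**The potential.** The decisions in the trials are guided by

$$\Phi=\sum_{\text{root groups}}w_\Gamma+\sum_{\text{ungrouped tokens}}d(\text{site})\cdot\text{amount}+\sum_{\text{waiting groups}}d(p_\Gamma)\Bigl(w_\Gamma-\min\{w_\Gamma,F_{m_\Gamma}\}\,\widetilde P_\Gamma\Bigr).$$

The first sum is over all root groups formed so far. In the last sum, $\widetilde P_\Gamma$ is the product $P_\Gamma(m_\Gamma)$ without the factors of the trials already held.

The algorithm consists of the forward pass in Figure 1, followed by a backward pass that builds $T$.

> For $j=0,\dots,J$:
>
> 1. **Trials.** Hold the trials of phase $j$ in any order. For a trial of $v$, let $\mathcal W$ be the set of waiting groups $\Gamma$ with $v\in\delta(B_\Gamma)$. If $\mathcal W\ne\emptyset$, accept or reject the trial, whichever leaves $\Phi$ larger. Accepting promotes $\mathcal W$ at price $c(v)+F_j$. The site is a center of largest $d$-value among these groups, and $v$ is called the *hub* of the new token. Rejecting leaves the groups waiting.
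> 2. **Deadlines.** Promote each waiting group with deadline $j$ by itself, at price $F_j$, with its center as the site.
> 3. **Grouping.** The tokens of phase $j$ whose sites are within $\mathrm{dist}_j$ at most $3\cdot2^j$ of $r$ form the root group. While ungrouped tokens remain, choose one whose site $p$ has largest $d(p)$. Form an ordinary group with center $p$ from all ungrouped tokens within distance $3\cdot2^j$ of $p$. The amount of a group is the total amount of its tokens, plus a *bonus* of $2^j$ if the group is ordinary and $j\ge1$. The ordinary groups start waiting.
> 4. **Costs.** Obtain $c_{j+1}$ from $c_j$ by setting the cost to zero on every region of phase $j$.

*Figure 1: The forward pass.*

Phase $J$ has no ordinary groups, so nothing is waiting at the end. Let $W$ be the total amount of the root groups. Then $\Phi$ starts at $\beta\,\pi\cdot d$ and ends at $W$.

The backward pass *selects* some groups, together with all their tokens, and builds rooted sets $T_{J+1}=\{r\},T_J,\dots,T_0$. Let $R_j$ consist of $r$ and the sites and hubs of the selected tokens of phases $j$ and later. We maintain $R_j\subseteq T_j$. For $j=J,\dots,0$, build $T_j$ as follows, using paths that are shortest with respect to $c_j$.

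**(a)** Identify each region of phase $j$ to a single node. In the image of $G[T_{j+1}]$, take a minimal tree $U$ containing the image of $R_{j+1}$. Put into $T_j$ the nodes of $U$ that are not regions. For each region $N_\Gamma$ in $U$, add a path from $p_\Gamma$ to each node of $R_{j+1}\cap N_\Gamma$, and to the end in $N_\Gamma$ of each edge of $U$ incident with this region.

**(b)** Among the groups of phase $j$, select the root group, the groups whose regions are in $U$, and the groups that were promoted to a selected token.

**(c)** If a group $\Gamma$ of phase $j$ was promoted to a selected token with hub $v$, add a path from $p_\Gamma$ to a nearest neighbor of $v$.

**(d)** For each selected token of phase $j$, add a path from its site to the center of its group. If the token has a hub $v$, also add $v$ and a path from the site to a nearest neighbor of $v$.

The output is $T=T_0$.

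The number $J$ is polynomial in the input length. Each phase has at most $n$ tokens, and each product has at most $2n$ factors. The running time is therefore polynomial.

### 2.2 Analysis

We show that $\beta\pi(T)-c(T)\ge W$ and that $\Phi$ falls by at most $\beta\,c\cdot d$ in total.

**Lemma 6.** The regions of phase $j$ are pairwise disjoint, and contain neither $r$ nor any node with $c(v)>2^j$. The balls of phase $j$ are connected and pairwise non-adjacent. Every $v\in N_\Gamma$ has $\mathrm{dist}_j(p_\Gamma,v)\le2^{j+1}$.

*Proof.* By induction on $j$, a node with $c(v)>2^j$ lies in no earlier region. Thus $c_j(v)=c(v)$, and the node lies in no ball or region of phase $j$.

Balls are connected by definition. Each $v\in N_\Gamma$ has $c_j(v)\le2^j$, and is reached from $p_\Gamma$ by a path whose other nodes cost at most $2^j$. This gives the distance bound. It also shows that intersecting regions, or adjacent balls, would have centers at distance at most $3\cdot2^j$. But the centers of ordinary groups are at distance more than $3\cdot2^j$ from each other and from $r$. ∎

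**Lemma 7.** The output $T$ is a rooted set, and $\beta\pi(T)-c(T)\ge W$.

*Proof.* Step (a) produces a rooted set that contains $R_{j+1}$ and the centers of the regions in $U$. A group promoted to a selected token at its deadline has its center in $R_{j+1}$. A group promoted to a selected token in a trial is joined in step (c) to the hub, which is in $R_{j+1}$. So after step (c) the centers of all selected groups of phase $j$ are connected to $r$. After step (d), $T_j$ is a rooted set containing $R_j$.

Let $n_j$ be the number of selected tokens of phase $j$. Let $H_j$ be the sum of $c(v)$ over their hubs $v$, counted once per token. At most $n_j$ ordinary groups of phase $j$ are selected, and $|R_{j+1}|-1\le2\sum_{i>j}n_i$.

To count the paths in step (a), root $U$ at $r$ and attach a new leaf at the image of each node of $R_{j+1}\setminus\{r\}$. Unless $U=\{r\}$, minimality implies that the new leaves are the only childless nodes. A region needs one path for its parent and one for each child. The sum of (number of children $-\,1$) over the internal nodes of a rooted tree is less than its number of leaves. Hence step (a) uses at most $2n_j+|R_{j+1}|-1$ paths, each of cost at most $2^{j+1}$. The other nodes kept in step (a) lie in $T_{j+1}$ and have equal costs under $c_j$ and $c_{j+1}$.

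A path in step (c) costs at most $2^j$, since $v\in\delta(B_\Gamma)$. The first path in step (d) costs at most $3\cdot2^j$. The second costs at most $2^j$, because the hub is adjacent to an earlier ball centered at the site, and costs never increase from phase to phase. For $j\ge1$ we get

$$c_j(T_j)\le c_{j+1}(T_{j+1})+9\cdot2^jn_j+4\cdot2^j\sum_{i>j}n_i+H_j.$$

For $j=0$, no token has a hub. Every added path costs at most $3<2^s$, and therefore costs zero. Thus $c(T)\le c_1(T_1)$, and summing gives

$$c(T)\le\sum_{j\ge1}\bigl(13\cdot2^jn_j+H_j\bigr). \tag{4}$$

Now let $X$ be the total amount of the groups promoted to selected tokens. Each group is promoted at most once, and the selected tokens of phase 0 have distinct sites in $T$. So the selected tokens have total amount at most

$$\beta\pi(T)+X-\sum_{j\ge1}\bigl(14\cdot2^jn_j+H_j\bigr).$$

Adding bonuses of at most $\sum_{j\ge1}2^jn_j$ gives the total amount of the selected groups. That total is at least $W+X$, since the root groups and the groups counted in $X$ are all selected and are distinct. Therefore

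$$W\le\beta\pi(T)-\sum_{j\ge1}\bigl(13\cdot2^jn_j+H_j\bigr),$$

and (4) completes the proof. ∎

**Lemma 8.** A trial of $v$ with rate $\rho$, held in phase $j$, decreases $\Phi$ by at most $\rho\,d(v)(c(v)+F_j)$.

*Proof.* Call the trial $t$. Every waiting group has phase less than $j$ and deadline at least $j$. So $t$ contributes a factor to $\widetilde P_\Gamma$ exactly when $\Gamma\in\mathcal W$. If $\mathcal W=\emptyset$, nothing changes.

Otherwise let $D=\max_{\Gamma\in\mathcal W}d(p_\Gamma)$. It suffices to bound the expected decrease when the trial is accepted with probability $q=q_t(D)$. On acceptance, the terms of $\mathcal W$ in $\Phi$ are replaced by at least

$$D\sum_{\Gamma\in\mathcal W}w_\Gamma-D(c(v)+F_j),$$

whether or not a token is created. Since $qD\le\rho\,d(v)$, the subtracted term costs at most $\rho\,d(v)(c(v)+F_j)$ in expectation.

It remains to see that no group loses in expectation. Fix $\Gamma\in\mathcal W$, and write $D'=d(p_\Gamma)$, $q'=q_t(D')$ and $w=w_\Gamma$. Let $z\in[0,w]$ be the value of $\min\{w,F_{m_\Gamma}\}\widetilde P_\Gamma$ after the factor of $t$ is removed. The expected change for $\Gamma$ is

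$$qDw+(1-q)D'(w-z)-D'\bigl(w-(1-q')z\bigr)=q(D-D')w-(q'-q)D'z.$$

From $D\ge D'$ we get $q'\ge q$ and $qD\ge q'D'$. Hence $q(D-D')\ge(q'-q)D'\ge0$. As $w\ge z$, the change is non-negative. ∎

Step 2 of the forward pass leaves $\Phi$ unchanged, since $\widetilde P_\Gamma=1$ at the deadline. In step 3, each token joins a group whose center has at least the $d$-value of the token's site. So step 3 decreases $\Phi$ by at most the sum, over the new ordinary groups, of $L_\Gamma-d(p_\Gamma)\,\mathrm{bonus}(\Gamma)$, where

$$L_\Gamma=d(p_\Gamma)\min_m F_mP_\Gamma(m).$$

The next lemma is the only place where the structure of $G$ is used.

**Lemma 9.** Summing over the ordinary groups of all phases,

$$\sum_\Gamma\bigl(L_\Gamma-d(p_\Gamma)\,\mathrm{bonus}(\Gamma)\bigr)\le\frac{84}{\epsilon}\,c\cdot d.$$

*Proof.* Fix a phase $j$, and let $A=\{v:c(v)>2^j\}$. By Lemma 6, $A$ and the balls of phase $j$ form a configuration. A set of contacts that involves $x$ balls and $y$ nodes has size at most $ax+by$. By Hall's theorem, we can assign each contact either to its ball or to its node, so that each ball receives at most $a$ contacts and each node at most $b$.

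Consider an ordinary group $\Gamma$ of phase $j$. Write $p=p_\Gamma$, $D=d(p)$ and $A_\Gamma=A\cap\delta(B_\Gamma)$. We use the inequality $1-\min\{1,y\}\le e^{-y}$, and apply the first of the following cases that holds.

*Case 1: $d(A_\Gamma)\le(1-\epsilon)D$.* For $0\le x<2^j$, let $S_x=\{u:\mathrm{dist}_j(p,u)\le x\}$. This set contains $p$ and not $r$, and $\delta(S_x)\subseteq N_\Gamma\cup A_\Gamma$. By (1), $d(\delta(S_x)\cap N_\Gamma)\ge\epsilon D$. A node $v$ lies in $\delta(S_x)$ only if $\mathrm{dist}_j(p,v)-c_j(v)\le x<\mathrm{dist}_j(p,v)$. Integrating over $x$ gives $\epsilon D2^j\le\sum_{v\in N_\Gamma}c_j(v)d(v)$. Hence

$$L_\Gamma\le DF_{j+1}\le\frac{28}{\epsilon}\sum_{v\in N_\Gamma}c_j(v)d(v).$$

The regions of one phase are disjoint, and their nodes cost zero in all later phases. So this case contributes at most $(28/\epsilon)\,c\cdot d$ over the whole run.

*Case 2: the nodes of $A_\Gamma$ of level at most $j+s$ have $d$-weight at least $\epsilon D$.* All levels exceed $s$, so $j\ge1$ and the bonus is $2^j$. The late trials of these nodes are held after phase $j$ and no later than phase $m=\min\{j+s,J\}$. Thus $P_\Gamma(m)\le e^{-\epsilon\rho_2}\le e^{-s-3}$, and

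$$L_\Gamma\le14\cdot2^{j+s}e^{-s-3}D\le2^jD.$$

The contribution of $\Gamma$ is at most zero.

*Case 3: the nodes whose contacts are assigned to $B_\Gamma$ have $d$-weight at least $\epsilon D$.* Then $a\ge 1$, and one of these nodes has $d(v)\ge\epsilon D/a$. Its late trial $t$ has $q_t(D)=1$. So $P_\Gamma(\ell(v))=0$ and $L_\Gamma=0$.

*Case 4: none of the above.* Let $Y$ be the set of nodes of $A_\Gamma$ that have level above $j+s$ and whose contact with $B_\Gamma$ is assigned to the node. Then $d(Y)>(1-3\epsilon)D$. Write $\tau(v)=\ell(v)-s$ for the phase of the early trial of $v$, so that $\tau(v)>j$ on $Y$.

Let $m$ be the least integer with $d(\{v\in Y:\tau(v)\le m\})\ge(1-4\epsilon)D$. Then $j<m\le J$, and the set $Y^+=\{v\in Y:\tau(v)\ge m\}$ has weight more than $\epsilon D$. The early trials give

$$P_\Gamma(m)^{1-\epsilon}\le e^{-(1-\epsilon)(1-4\epsilon)\rho_1}\le e^{-(1-5\epsilon)\rho_1}\le 1/b.$$

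We compare the deadlines $j+1$ and $m$, and bound the minimum by a weighted geometric mean:

$$\begin{aligned}
L_\Gamma&\le14D\min\{2^{j+1},2^mP_\Gamma(m)\}\le\frac{14D}{b}\,2^{\epsilon(j+1)+(1-\epsilon)m}\\
&\le\frac{14}{\epsilon b}\sum_{v\in Y^+}d(v)\,2^{\tau(v)}\,2^{-\epsilon(\tau(v)-j-1)}.
\end{aligned}$$

A node $v$ appears in at most $b$ such sums in each phase $j<\tau(v)$, and in none afterwards. We have $2^{\tau(v)}\le2\epsilon c(v)$ and $1-2^{-\epsilon}\ge\epsilon/2$. So the total charge to $v$ is at most

$$\frac{14}{\epsilon}\cdot\frac{d(v)2^{\tau(v)}}{1-2^{-\epsilon}}\le\frac{56}{\epsilon}\,c(v)d(v).$$

Adding Cases 1 and 4 proves the lemma. ∎

*Proof of Theorem 5.* We have $2^{\ell(v)}\le2c(v)$. By Lemma 8, the two trials of $v$ together decrease $\Phi$ by at most $\bigl((1+28\epsilon)\rho_1+29\rho_2\bigr)c(v)d(v)$. With Lemma 9 and (2), this gives $W\ge\beta\,\pi\cdot d-\beta\,c\cdot d$. Lemma 7 now gives (3). ∎

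Inequality (3) can be rewritten as

$$c(T)+\beta\pi(V\setminus T)\le\beta\sum_{v}\bigl(c(v)d(v)+\pi(v)(1-d(v))\bigr).$$

Linear functions can be optimized over the feasible vectors in polynomial time, since (1) is separated by minimum node cuts. The incidence vector of a rooted set is feasible. Choosing $d$ to minimize the right-hand side therefore proves part 1 of Theorem 4.

The algorithm uses $a$ and $b$ only through the integer triple $(a,\lceil\ln b\rceil,s)$, and it returns a rooted set for any triple. If $a$ and $b$ are unknown, try the triples in increasing order of $\beta$ until the output satisfies (3). Once (3) holds for one value of $\beta$, it holds for all larger values. Every graph is $(0,n)$-bounded, so only triples with entries $O(\log n)$ are tried.

## 3 Tree Packings

### 3.1 Proof of Theorem 1

Fix a feasible $d$, and consider the following system in the variables $c,\pi\in\mathbb R^V_{\ge0}$:

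$$\beta\pi(T)-c(T)+1\le\beta(\pi\cdot d-c\cdot d)\qquad\text{for all rooted sets }T. \tag{5}$$

For every non-negative rational point, Theorem 5 finds a violated inequality. The inequalities have polynomial encoding length. So the ellipsoid method (Grötschel, Lovász, and Schrijver 1993) finds, in polynomial time, a family $\mathcal T$ of rooted sets whose inequalities already have no non-negative solution.

Suppose that no $\beta$-packing is supported on $\mathcal T$. Then the convex hull of the incidence vectors of $\mathcal T$ is disjoint from the box $\prod_v[d(v),\beta d(v)]$. Strict separation gives a vector $y$, with positive and negative parts $y^+$ and $y^-$, such that

$$y(T)+1\le y^+\cdot d-\beta\,y^-\cdot d\qquad\text{for all }T\in\mathcal T.$$

Then $\pi=y^+/\beta$ and $c=y^-$ satisfy the inequalities of $\mathcal T$, a contradiction. So a $\beta$-packing supported on $\mathcal T$ exists, and a linear program of polynomial size finds it.

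If $a$ and $b$ are unknown, try the triples in order as before. Abandon a triple as soon as the algorithm of Section 2 returns a set violating (3). ∎

### 3.2 Classes of Graphs

We use two known theorems. By a theorem of Mader (see Diestel 2000), a graph of average degree at least $4k$ has a $k$-connected subgraph. By a theorem of Thomas and Wollan (2005), in a $10k$-connected graph any $k$ disjoint pairs of nodes can be joined by $k$ disjoint paths.

**Lemma 10.** Let $h\ge2$.

1. A graph with $N\ge1$ nodes and at least $10h^2N$ edges contains a subdivision of $K_h$.
2. If a configuration of $G$ with $A\neq\emptyset$ has at least $10h^2(|A|+|\mathcal C|)$ contacts, then $G$ contains a subdivision of $K_h$.

*Proof.* For part 1, take a $5h^2$-connected subgraph and any $h$ of its nodes. Choose $h-1$ neighbors of each, all distinct and different from the $h$ nodes. Deleting the $h$ nodes leaves a $10\binom h2$-connected graph. In it the chosen neighbors can be linked in pairs to complete the subdivision.

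For part 2, apply this argument to the bipartite graph of contacts. Its $5h^2$-connected subgraph has at least $h$ nodes in $A$, and we take these as the branch nodes. Each member $C$ of $\mathcal C$ used by the subdivision has degree two in it, and can be replaced by a path inside $C$. ∎

*Proof of Corollary 2.* Fix a configuration. We may assume $A\ne\emptyset$.

1. Neighbors of a node in distinct members of $\mathcal C$ are pairwise non-adjacent. So each node has at most $\Delta$ contacts, and $G$ is $(0,\Delta)$-bounded.

2. The bipartite graph of contacts is a simple minor of $G$. By Euler's formula it has at most $2(|A|+|\mathcal C|)+2g$ edges. So $G$ is $(2,2g+2)$-bounded.

3. Build a graph $H$ on $A$ by scanning $\mathcal C$. If a set $C$ has two neighbors in $A$ that are not yet adjacent in $H$, join one such pair and call $C$ *used*. Then $G$ contains a subdivision of $H$. By part 1 of Lemma 10, fewer than $10h^2|A|$ sets are used. By part 2, the used sets have at most $10h^2(1+10h^2)|A|\le110h^4|A|$ contacts. The neighbors in $A$ of an unused set form a clique of $H$, so there are at most $h-1$ of them. Thus $G$ is $(h-1,110h^4)$-bounded.

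In each case Theorem 1 gives the stated bound. ∎

### 3.3 Lower Bounds

**Lemma 11.** Let $A\subseteq V\setminus\{r\}$, let $R\subseteq V\setminus A$, and let $q$ be a positive integer. Suppose that no set of fewer than $q$ nodes of $A$ separates a node of $R$ from $r$. Let $c\ge 0$ be supported on $A$, with $c(A)>0$. If every rooted set containing $R$ costs at least $\gamma\,c(A)/q$, then $\alpha(G)\ge\gamma$.

*Proof.* Give capacity $1/q$ to the nodes of $A$ and capacity $1$ to all other nodes. Let $d(v)$ be the maximum value of a flow from $r$ to $v$ that respects these capacities, including those of its ends. In particular $d(r)=1$.

Such a flow sends at most $d(u)$ through any node $u$, as we see by cutting its paths at $u$. Every path from $r$ into a set $S\not\ni r$ meets $\delta(S)$. So $d$ is feasible.

By the max-flow min-cut theorem, $d=1$ on $R$. Hence every set of positive weight in a $\beta$-packing contains $R$. The average cost of the packing is then at least $\gamma\,c(A)/q$, and at most $\beta\,c\cdot d\le\beta\,c(A)/q$. ∎

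*Proof of Theorem 3, part 1.* We use standard set cover examples. In both of them, $r$ is adjacent to all of $A$, the remaining edges run between $A$ and $R$, and the nodes of $A$ have unit cost.

Let $k\ge4$, $|A|=k^4$, $q=k^3$ and $|R|=\lceil k^4e^{k+2}\rceil$. Join each node of $R$ to an independent, uniformly random $q$-subset of $A$. A fixed set $Y\subseteq A$ of size $k^2$ misses the neighborhood of a given node of $R$ with probability at least

$$\Bigl(1-\frac{k}{k^2-1}\Bigr)^{k^2}\ge\exp\Bigl(-\frac{k^3}{k^2-k-1}\Bigr)\ge e^{-k-2}.$$

So $Y$ dominates $R$ with probability at most $e^{-k^4}$. There are at most $2^{k^4}$ choices of $Y$, so in some outcome every rooted set containing $R$ costs more than $k^2$. Lemma 11 gives $\alpha\ge k$. This graph has $M\le e^kk^{O(1)}$ edges, maximum degree at most $M$, and Euler genus at most $2M$. The first two claims follow.

For the third claim, let $|A|=2q$, and let $R$ have one node for each $q$-subset of $A$, adjacent to that subset. A rooted set containing $R$ costs more than $q$, so $\alpha\ge q/2$. Since $A$ meets every edge, there is no $K_{2q+2}$ minor. ∎

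*Proof of Theorem 3, part 2.* Since $\alpha\ge1$ always, we may assume that $\sigma(G)$ exceeds a large constant. Let $k$ be the largest multiple of $8$ below $\sigma(G)$, and put $\mu=2^{k/2}$. Some configuration has more than $k|\mathcal C|+2^k|A|$ contacts. Discarding the sets with at most $k$ contacts preserves this inequality, so assume that there are none.

*Case 1: $|\mathcal C|<\mu|A|$.* There are more than $(\mu/2)(|A|+|\mathcal C|)$ contacts. By Lemma 10, $G$ contains a subdivision of $K_h$ with $h=\Omega(2^{k/4})$. It therefore contains a subdivision of the first example above, with parameter $\Omega(\log h)=\Omega(k)$. Subdividing edges by nodes of zero cost preserves the hypotheses of Lemma 11. So this subgraph has $\alpha=\Omega(k)$.

*Case 2: $|\mathcal C|\ge\mu|A|$.* For each $C\in\mathcal C$, fix a set $Z_C\subseteq A\cap\delta(C)$ of size $k$. For $X\subseteq A$, let $\mathcal C(X)=\{C:Z_C\subseteq X\}$. As in the proof of Mader's theorem, choose an inclusion-minimal $X$ with

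$$|X|\ge k\qquad\text{and}\qquad|\mathcal C(X)|\ge\mu(|X|-k/2).$$

Such a set exists, because $A$ satisfies both conditions. By minimality, the sets $Z_C$ with $C\in\mathcal C(X)$ cover $X$. Let $H$ be the graph on $X$ that is the union of cliques on these sets.

We claim that $H$ is $(k/2)$-connected. Otherwise $X=X_1\cup X_2$ for proper subsets with $|X_1\cap X_2|<k/2$, and each of the cliques lies in $X_1$ or in $X_2$. A clique through a node of $X_i\setminus X_{3-i}$ lies in $X_i$, so $|X_i|\ge k$ for $i=1,2$. Minimality then gives

$$|\mathcal C(X)|<\mu(|X_1|+|X_2|-k)\le\mu(|X|-k/2),$$

a contradiction.

Every $q$-connected graph on $N$ nodes has a $q$-connected spanning subgraph with at most $qN$ edges (Nagamochi and Ibaraki 1992). Take such a subgraph of $H$ with $q=k/2$. For each of its edges, choose a set $C\in\mathcal C(X)$ with both ends in $Z_C$. Let $\mathcal C_0$ be the family of chosen sets, and let $\mathcal C_1=\mathcal C(X)\setminus\mathcal C_0$. Then $|\mathcal C_1|\ge(\mu-k)|X|/2$.

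For $v\in X$, let $c(v)$ be the number of sets $C\in\mathcal C_1$ with $v\in Z_C$. Thus $c(X)=k|\mathcal C_1|$. For each $C\in\mathcal C_1$, independently choose a uniformly random subset $Z'_C\subseteq Z_C$ of size $k/2$.

Let $Y\subseteq X$ have $c(Y)\le c(X)/16$. At least half of the sets $C\in\mathcal C_1$ have $|Y\cap Z_C|\le k/8$. For each of them, $Z'_C$ misses $Y$ with probability at least $(3/8)^{k/8}\ge2^{-k/4}$. So $Y$ meets all the sets $Z'_C$ with probability at most $\exp(-2^{-k/4}|\mathcal C_1|/2)$, which is less than $2^{-|X|}$ for large $k$. Fix an outcome in which no such $Y$ meets all of them.

Let $G'$ consist of the nodes of $X$, the graphs $G[C]$ for $C\in\mathcal C(X)$, and one edge from $C$ to each node of $Z_C$ (if $C\in\mathcal C_0$) or of $Z'_C$ (if $C\in\mathcal C_1$). Put the root in a member of $\mathcal C_0$, and let $R$ contain one node from each member of $\mathcal C_1$.

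Deleting fewer than $k/2$ nodes of $X$ leaves $G'$ connected. A rooted set containing $R$ meets every $Z'_C$, so it costs more than $c(X)/16$. Lemma 11, applied to $X$ with $q=k/2$, gives $\alpha(G')\ge k/32$. ∎

## 4 The Quota Problem

The reductions in this section and the next adapt the averaging and trimming arguments of Guha et al. (1999), Moss and Rabani (2001), and Bateni et al. (2013). We include the proofs to show that they introduce no dependence on $n$.

**Lemma 12.** Given a connected set $T$ and $M>0$, one can cover $T$ in polynomial time by at most $1+c(T)/M$ connected subsets, called *pieces*. Each piece has a *top* node, and its other nodes cost less than $2M$ in total.

*Proof.* Root a spanning tree of $T$. While the remaining tree costs at least $M$, take a deepest node $z$ whose subtree costs at least $M$. Each child subtree of $z$ costs less than $M$.

If the child subtrees cost less than $M$ together, make the subtree of $z$ a piece and delete it. Otherwise choose child subtrees of total cost in $[M,2M)$, make them and $z$ a piece, and delete them but not $z$. In both cases $z$ is the top, and cost at least $M$ is deleted. What remains at the end, if anything, is the last piece. ∎

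*Proof of Theorem 4, part 2.* Let $L\le\mathrm{OPT}$ be the largest distance from $r$ to a node of a fixed optimal solution, where a distance includes the costs of both ends. We try all the at most $n$ candidates for $L$ and keep the best result. Delete the nodes at distance more than $L$. Minimize $c\cdot d$ over feasible $d$ with $\pi\cdot d\ge Q$, and let $Z\le\mathrm{OPT}$ be the minimum.

A $\beta$-packing for $d$ has average cost at most $\beta Z$ and average profit at least $Q$. Consider the convex hull of the points $(c(T),\pi(T))$ over its support. Move the average point to the boundary in the direction of increasing profit. This gives sets $T_1,T_2$ with $\pi(T_1)\le\pi(T_2)$, and $\theta\in[0,1]$, such that

$$(1-\theta)c(T_1)+\theta c(T_2)\le\beta Z,\qquad(1-\theta)\pi(T_1)+\theta\pi(T_2)\ge Q.$$

If one of the two sets meets the quota at cost at most $2\beta Z$, output it. This always happens when $Z=0$.

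Otherwise $c(T_2)>2\beta Z>0$. It follows that $c(T_1)\le\beta Z$, that $\pi(T_1)<Q$, and that $0<\theta\le\beta Z/c(T_2)$. Apply Lemma 12 to $T_2$ with $M=2\beta Z$. There are at most $c(T_2)/(\beta Z)\le1/\theta$ pieces. So some piece has profit at least $\theta\,\pi(T_2\setminus T_1)\ge Q-\pi(T_1)$ outside $T_1$. Output the union of $T_1$, this piece, and a shortest path from $r$ to its top. The cost is at most $5\beta Z+L\le(5\beta+1)\mathrm{OPT}$. ∎

Trevisan (2001) proved that set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$. Represent each set by a node of unit cost. Attach these nodes to distinct nodes of a zero-cost path containing $r$. Represent each element by a zero-cost path, with a separate node adjacent to each set containing the element, and put profit $2$ on one node of this path. The maximum degree is at most $k+1$.

In this graph the prize collecting problem is equivalent to the set cover instance. So is the quota problem with $Q=\pi(V)$. This gives the hardness stated in the introduction.

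## 5 The Budget Problem

Both versions use the following procedure, for a budget $B>0$ and a parameter $M>0$. Maximize $\pi\cdot d$ over feasible $d$ with $c\cdot d\le B$. Compute a $\beta$-packing, cut each of its sets by Lemma 12, and return a most profitable piece.

The average profit of the packing is at least the rooted optimum. The average number of pieces is at most $1+\beta B/M$. So the returned piece has profit at least the rooted optimum divided by $1+\beta B/M$. An instance with budget zero is solved exactly by taking a component of zero-cost nodes.

*Proof of Theorem 4, part 3.* Delete the nodes at distance more than $B$ from $r$. Run the procedure with $M=\eta B/2$, and join the top of the returned piece to $r$ by a shortest path. The cost is at most $(1+\eta)B$, and the profit is at least $\mathrm{OPT}/(1+2\beta/\eta)$. ∎

*Proof of Theorem 4, part 4.* We split an optimal solution as Bateni et al. (2013) do. Single nodes can be tried directly, so let $z$ and $z'$ be the most and the second most expensive nodes of an optimal set. In a spanning tree of this set, delete an edge on the path between them. This leaves connected sets $S\ni z$ and $S'\ni z'$, one of which has profit at least $\mathrm{OPT}/2$.

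Every node of $S'$ costs at most $B/2$. Every $u\in S\setminus\{z\}$ has $2c(u)\le c(u)+c(z')\le B-c(z)$.

For each choice of a root $r$ with $c(r)\le B$, form two instances. The first has the original costs and budget $B'=B$. The second has the cost of $r$ set to zero and budget $B'=B-c(r)$. In each, delete the nodes that cost more than $B'/2$, and skip the instance if $r$ is deleted. By the previous paragraph, one of these instances has rooted optimum at least $\mathrm{OPT}/2$.

Run the procedure on each instance with $M=B'/4$. Every piece costs at most $B'$ in its instance, and hence at most $B$ under the original costs. The best piece has profit at least $\mathrm{OPT}/(2(1+4\beta))$. ∎

## 6 Concluding Remarks

For maximum degree $\Delta$, the best packing factor lies between $\ln\Delta-O(\ln\ln\Delta)$ and $\ln\Delta+O(\sqrt{\ln\Delta\ln\ln\Delta})$. We do not know whether $\ln\Delta+O(1)$ is attainable, as it is for set cover. Our reduction for the quota problem loses a further constant factor, which it would be interesting to remove.

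Theorem 3 concerns packings that use every node to an extent of at least $d(v)$. It does not settle the weaker form of the packing theorem, which is all that the budget problem needs. Its second part also relies on deleting edges. Determining the packing factor for classes closed only under induced subgraphs is left open.
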